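# Wasserstein Ambiguity as Lost Capacity: Distributionally Robust Optimization of Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust stochastic optimization (DRSO) with Wasserstein distance can hedge against all arrival processes near a nominal one, whatever their dependence. Duality reduces such a problem to a nonconvex maximization over sample paths. That maximization is easy when the objective is a sum over arrivals, but not when arrivals interact, as they do in a queue. We solve it for the mean workload in heavy traffic and obtain three results.

(i) Up to explicit errors, the worst case over a ball of radius $\theta$ is the minimum over $x$ of the nominal workload with capacity reduced by $x$, plus $a\theta/x$, where $a$ is the arrival rate. The relative error vanishes in heavy traffic, uniformly over capacity processes, for every stationary input that obeys an integrable law of large numbers.

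(ii) Kingman's formula holds for the worst case, with the standard deviation $\sigma$ replaced by $\sigma+\sqrt{2a\theta}$.

(iii) When capacity is planned from $N$ sample paths of a Poisson process with unknown intensity, the critical radius is $(N+1)/(2N)$. At this radius the DRSO decision is asymptotically within a factor $\sqrt{1+1/N}$ of the optimum with known intensity, and no method guarantees a smaller factor.

## 1. Introduction

Many operational decisions provide capacity for work that arrives at random times. Let random measures $A$ and $C$ on $\mathbb R$ describe the arriving work and the capacity. Unserved work waits, so the workload at time $t$ is
$$Q_{A-C}(t):=\sup_{s\le t}\,\{A(s,t]-C(s,t]\}.$$
With a cost $f(C)$ for capacity, the stochastic optimization problem is to minimize $f(C)+\mathbb E\,Q_{A-C}(0)$. The law of $A$ is rarely known. Usually one has only a convenient model or a few recorded paths. One may then choose a set $\mathfrak M$ of arrival processes and solve
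$$\inf_{C}\Big\{f(C)+\sup_{A'\in\mathfrak M}\mathbb E\,Q_{A'-C}(0)\Big\}.\tag{DRSO}$$

Gao and Kleywegt [12] proposed Wasserstein balls of point processes, in which the distance between two paths is the total time by which arrivals must be moved. Their duality theorem covers this infinite-dimensional setting, and they applied it to on/off control and to intensity estimation. In both applications the objective is a sum over arrivals, so the dual problem treats each arrival separately. They also observed numerically that a few sample paths gave good decisions.

Their work leaves two questions. What does the ball hedge against when arrivals interact? Is there a radius at which the resulting decision is statistically optimal? We answer both for (DRSO).

### 1.1. Motivation: Ambiguity Sets for Congested Systems

A ball defined by Kullback–Leibler divergence per unit time gives no bound on the mean workload.

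**Example 1.** Let unit jobs arrive as a Poisson process of rate $a$ at a server of speed $c>a$. Raise the intensity to $2c$ during an initial fraction $\phi$ of every period of length $T$. Lower it elsewhere so that the mean rate is still $a$, and apply a uniform random shift. The divergence per unit time is $O(\phi)$ uniformly in $T$, while the mean workload is at least $c\phi^2T/2$. The worst case is therefore infinite at every positive radius, even among ergodic processes with the correct rate.

The Wasserstein ball charges for how far work is moved, so it excludes these processes when $T$ is large. The usual tools for evaluating it do not apply, however. Delaying the first job of a busy period delays every other job in that period. Hence the total workload has no Lipschitz constant independent of the horizon, and the dual problem does not separate over arrivals.

### 1.2. Related Work

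Wasserstein duality is developed in [6, 12, 18], and its relation to Lipschitz and gradient penalties in [11, 18]. The closest precedent for our reformulation is due to Blanchet and Murthy [6]. They showed that a worst-case ruin probability over a finite horizon is a nominal ruin probability with a smaller reserve. Their ground metric is of Skorokhod type, and the running maximum is Lipschitz for it. Transport distances per unit volume between stationary point processes are studied in [9].

Radii that need not cover the true distribution are obtained in [5, 10] for finite-dimensional decisions or under complexity bounds on the losses. Convergence rates for empirical laws of point processes appear in [13]. Planning from one nonstationary sample path has been studied for budget pacing [3].

In queueing theory, distributional ambiguity has mostly concerned independent primitives with given moments [15, 19, 22] or an uncertain traffic intensity [20]. Rényi divergence has been used for large deviation rates [2]. Robust queueing [4, 21] approximates a given stochastic queue by a deterministic uncertainty set. Araman et al. [1] study independent perturbations of a deterministic schedule. We know of no earlier evaluation of the worst-case mean workload under arbitrarily dependent displacements of a random input.

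Trading speed for burstiness is a familiar device in network calculus [8] and online scheduling [14]. Our upper bound is in that tradition. The matching lower bound, which holds for arbitrary capacity processes, turns the trade into a reformulation.

### 1.3. Main Contributions

- *Reformulation.* Let $W(x)$ be the nominal mean workload when capacity is lost at rate $x$. We show that
$$\sup_{A'\in\mathfrak M}\mathbb E\,Q_{A'-C}(0)\ \approx\ \inf_{x>0}\Big\{W(x)+\frac{a\theta}{x}\Big\}.$$
Theorem 1 gives two-sided bounds at every load, with errors that do not depend on $C$. In heavy traffic these errors amount to a factor $1+o(1)$ in the radius. No independence, Markov property or diffusion limit is assumed. The right side requires only simulation of the nominal system.

- *Structure of Worst-case Processes.* To construct a nearly worst case, run the nominal input through the slower server. Then hold back the work that arrives just before each busy period, over a window proportional to the length of that period.

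- *A Robust Kingman Formula.* For a server of speed $c$ and input with variance $\sigma^2$ per unit time, the worst-case mean workload is asymptotic to
$$\frac{(\sigma+\sqrt{2a\theta})^2}{2(c-a)}$$
(Corollary 1). Order one is critical. Smaller orders give an infinite value, and larger orders leave Kingman's constant unchanged.

- *Statistical Optimality with a Sharp Constant.* We identify the critical radius for out-of-sample guarantees over all capacity schedules. DRSO at this radius attains the best possible asymptotic ratio to the full-information optimum (Theorem 2). One sample path gives the ratio $\sqrt2$, whereas optimizing against that path without hedging has infinite cost.

Section 2 sets up the model and Section 3 proves the reformulation. Section 4 contains applications, and Section 5 examines the roles of the order and of anticipation. The Appendix contains the remaining proofs.

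## 2. Notation and Preliminaries

Random measures are locally finite, and $\ell$ denotes Lebesgue measure. A collection of random objects is *stationary* if its joint law is invariant under time shifts. For a stationary signed random measure $X$, its *rate* is $\mathbb E X(0,1]$, and we write
$$Q_X(t):=\sup_{s\le t}X(s,t],\qquad \mathsf Q(X):=\mathbb E\,Q_X(0)\in[0,\infty].$$
The functional $\mathsf Q$ is monotone and sublinear. It is infinite if $X$ has positive rate.

For $h>0$, the *Lindley sequence* of $X$ is given by $q_0=0$ and $q_{j+1}=(q_j+X(jh,(j+1)h])^+$. Equivalently, $q_j=\max_{0\le k\le j}X(kh,jh]$. By stationarity $\mathbb Eq_j$ is nondecreasing in $j$. Right-continuity and monotone convergence give
$$\mathsf Q(X)=\lim_{h=2^{-k}\downarrow0}\ \lim_{j\to\infty}\mathbb E q_j.\tag{1}$$

The nominal model is a stationary pair $(A,C)$ of nonnegative random measures with finite rates $a>0$ and $c$. They may be dependent. Put $\varepsilon:=c-a$.

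**Definition 1 (Displacement).** A *displacement* is a random measure $\pi$ on $\mathbb R^2$, possibly on an enlarged probability space, such that its first marginal is $A$ and $(A,C,\pi)$ is stationary. Time shifts act on both coordinates of $\pi$. The second marginal $A^\pi$ is the displaced input. The cost of order $p$ is
$$D_p(\pi):=\mathbb E\int_{(0,1]\times\mathbb R}|t'-t|^p\,\pi(dt,dt').$$

The ball of radius $\theta$ consists of the inputs $A^\pi$ with $D_1(\pi)\le\theta$. It is the per-unit-time version of the ball in [12, Section 4]. For unit jobs, $\theta$ bounds the mean displacement of a job, measured in mean interarrival times. The capacity does not react to the displacement.

The work that is overdue at time $t$, and the work that has come early, are
$$Z_+(t):=\pi\big((-\infty,t]\times(t,\infty)\big),\qquad Z_-(t):=\pi\big((t,\infty)\times(-\infty,t]\big).$$
In the coordinates $t$ and $v=t'-t$, the mean of $\pi$ has the form $dt\,\varrho(dv)$, where $\varrho$ has mass $a$. Thus $\mathbb EZ_\pm(0)=\int v^\pm d\varrho$, and these two numbers add up to $D_1(\pi)$. If $D_1(\pi)<\infty$ and $Z:=Z_+-Z_-$, then for $s\le t$,
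$$A^\pi(s,t]=A(s,t]+Z(s)-Z(t),\qquad Z_+(t)-Z_+(s)\le A(s,t].\tag{2}$$

**Definition 2 (Regular input).** The input $A$ is *regular* if, for every $\eta>0$,
$$\Delta_\eta(t):=\sup_{r\ge t}\big\{|A(t,r]-a(r-t)|-\eta(r-t)\big\}$$
has finite mean. In that case $\delta(\eta,K):=\mathbb E(\Delta_\eta(0)-K)^+$ tends to $0$ as $K\to\infty$.

Nondecreasing Lévy processes with finite variance are regular, by Lemma 1 below in reversed time. So is any input with $\|A(0,r]-ar\|_{L^q}=O(r^H)$ as $r\to\infty$, for some $q>1$ and $H<1-1/q$. To see this, sum the moment bound along a geometric sequence of values of $r$ and interpolate by monotonicity. In particular, long-range dependence is allowed.

We use two lemmas of classical type. The first is Kingman's bound [15] for martingales. The second is a stationary form of Riesz's rising sun lemma.

**Lemma 1.** *Let $X$ be stationary, and let $t\mapsto X(0,t]$ be a martingale with $\mathbb E\big[X(0,1]^2\big]=\sigma^2<\infty$. Then $\mathsf Q(X-x\ell)\le\sigma^2/(2x)$ for all $x>0$.*

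**Lemma 2.** *Let $b,x>0$, and let $Y\ge0$ be a stationary process with $Y(t)-Y(s)\le b(t-s)$ for $s\le t$. Put $M(t):=\sup_{s\le t}\{Y(s)-x(t-s)\}$. Then*
$$\mathbb P\{M(0)>y\}\le(1+b/x)\,\mathbb P\{Y(0)>y\}\qquad\text{for all }y\ge0.$$

## 3. Reformulation via Lost Capacity

We compare the worst-case value
$$v_P(\theta):=\sup\{\mathsf Q(A^\pi-C):D_1(\pi)\le\theta\}\tag{Primal}$$
with the one-dimensional convex problem
$$v_L(\theta):=\inf_{x>0}\Big\{W(x)+\frac{a\theta}{x}\Big\},\qquad W(x):=\mathsf Q(A-C+x\ell).\tag{Lost capacity}$$
The function $W$ is nondecreasing, and $W(x)=\infty$ for $x>\varepsilon$.

### 3.1. General Capacity Process

In this subsection $A$ is regular. Fix $\eta\in(0,a)$ and $K\ge0$, and write $\delta=\delta(\eta,K)$. We start with the upper bound.

**Proposition 1 (Upper bound).** *For all $\theta,x>0$,*
$$v_P(\theta)\le W(x)+\Big(1+\frac{a+\eta}{x}\Big)(\theta+\delta)+K.$$

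*Proof.* Let $D_1(\pi)\le\theta$ and $b:=a+\eta$. Define
$$P(t):=\sup_{r\ge t}\{A(t,r]-b(r-t)\}\in[0,\Delta_\eta(t)].$$
For $s\le t$ we have $P(s)\ge A(s,t]-b(t-s)+P(t)$. Together with (2), this shows that $Y:=(Z_++P-K)^+$ satisfies the hypothesis of Lemma 2. Moreover $Z_+\le Y+K$ and $\mathbb EY(0)\le\mathbb EZ_+(0)+\delta$.

With $M$ as in Lemma 2, (2) gives
$$A^\pi(s,0]\le(A+x\ell)(s,0]+M(0)+K+Z_-(0)\qquad\text{for all }s\le0.\tag{3}$$
Subtract $C(s,0]$, and take the supremum over $s$ and then expectations. The result follows from $\mathbb EM(0)\le(1+b/x)\mathbb EY(0)$ and $\mathbb EZ_+(0)+\mathbb EZ_-(0)\le\theta$. ∎

As in [12], we obtain the lower bound by constructing a nearly optimal transport map for each Lagrange multiplier $\lambda$.

**Definition 3 (Hold-and-release displacement).** Fix $\lambda\ge0$, $h>0$ and an integer $n\ge1$. Put
$$\mu:=\lambda+1,\qquad x:=\frac{a-\eta}{\lambda+2},\qquad T:=nh.$$

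1. Let $q_0,\dots,q_{n-1}$ be the Lindley sequence of $A-C+x\ell$. The points $jh$ with $q_j=0$ cut $[0,T)$ into *blocks* $[s,s+L)$. The *window* of such a block is $I:=(s-L/\mu,s]$.
2. Go through the blocks from right to left. Keep a block unless its left endpoint lies in the window of a block already kept.
3. For each kept block, move the work that arrives in $I$ to time $s+h$.
4. Do the same in every period $[kT,(k+1)T)$, always using the nominal pair. If work lies in windows from different periods, use the latest release time.

To obtain stationarity, place the origin of the periods at an independent uniform point of $[0,T)$. No job is split by this construction.

**Lemma 3 (Value of hold-and-release).** *For every $\lambda\ge0$, the displacements of Definition 3 satisfy*
$$\sup_{h,n}\big\{\mathsf Q(A^\pi-C)-\lambda D_1(\pi)\big\}\ \ge\ W\Big(\frac{a-\eta}{\lambda+2}\Big)-K-(\lambda+2)\delta.$$

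*Proof.* Stationary expectations equal expected averages over one period, so we work on $[0,T)$. Write $\sum$ for sums over all blocks of this period and $\sum'$ for sums over its kept blocks.

The kept windows are disjoint. They lie in $(-T/\mu,T)$ and have total length at most $T/\mu$. Each discarded block is contained in a kept window, and the blocks are disjoint. Therefore
$$\sum L^2\le(1+\mu^{-2})\sum\nolimits' L^2.\tag{4}$$

Let $t\in[jh,(j+1)h)$ lie in the block $[s,s+L)$. Then $q_j=(A-C+x\ell)(s,jh]$, so (2) gives
$$Q_{A^\pi-C}(t)+Z(t)\ge(A-C)(s,t]+Z(s)\ge q_j-x(t-s)-C(jh,(j+1)h]+Z(s).$$
Here $Z=Z_+\ge0$, and $Z(s)\ge A(I)$ if the block is kept. Integration over the period yields
$$\mathsf Q(A^\pi-C)+D_1(\pi)\ge\frac1n\sum_{j<n}\mathbb Eq_j-ch+\frac1T\,\mathbb E\Big[\sum\nolimits' L\,A(I)-\frac x2\sum L^2\Big].\tag{5}$$
The cost satisfies
$$D_1(\pi)\le ah+\frac1T\,\mathbb E\sum\nolimits'\int_I(s-t)\,A(dt).\tag{6}$$

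We subtract $\mu$ times (6) from (5). By Fubini's theorem and Definition 2, a kept block contributes
$$\int_I\big(L-\mu(s-t)\big)A(dt)=\mu\int_IA(r,s]\,dr\ \ge\ \frac{(a-\eta)L^2}{2\mu}-\mu\int_I\Delta_\eta(r)\,dr.$$
Since $\mu+\mu^{-1}\le\lambda+2$, we have $x(1+\mu^{-2})\le(a-\eta)/\mu$. By (4), the terms in $L^2$ therefore have a nonnegative sum. Next, write $\Delta_\eta\le K+(\Delta_\eta-K)^+$ and use the properties of the kept windows to get
$$\frac\mu T\,\mathbb E\sum\nolimits'\int_I\Delta_\eta(r)\,dr\le K+(\mu+1)\delta.$$
Hence
$$\mathsf Q(A^\pi-C)-\lambda D_1(\pi)\ge\frac1n\sum_{j<n}\mathbb Eq_j-K-(\lambda+2)\delta-(c+\mu a)h.$$
Let $n\to\infty$ and then $h\downarrow0$, and apply (1). ∎

The two bounds combine into the main result.

**Theorem 1 (Ambiguity as lost capacity).** *Let $(A,C)$ be stationary and let $A$ be regular.*

*(i) [Bounds at every load] For $\eta\in(0,a)$, $K\ge0$ and $\theta>\delta=\delta(\eta,K)$,*
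$$v_L\big((1-\tfrac\eta a)(\theta-\delta)\big)-2\theta-K\ \le\ v_P(\theta)\ \le\ v_L\big((1+\tfrac\eta a)(\theta+\delta)\big)+2\theta+K.$$

*(ii) [Exactness in heavy traffic] For $\zeta\in(0,1)$ and $\theta_0>0$ there is $\varepsilon_0>0$, depending only on $\zeta$, $\theta_0$ and the law of $A$, such that*
$$v_L((1-\zeta)\theta)\le v_P(\theta)\le v_L((1+\zeta)\theta)$$
*whenever $c-a\le\varepsilon_0$ and $\theta\ge\theta_0$. If moreover $v_L(\theta)<\infty$, then*
$$1-\zeta\le\frac{v_P(\theta)-W(0)}{v_L(\theta)-W(0)}\le1+\zeta.$$

*(iii) [Structure] The lower bounds remain valid if (Primal) is restricted to mixtures of two displacements, each of which is a hold-and-release displacement or the identity.*

*Proof.* The upper bound in (i) follows from Proposition 1.

Let $\tilde v(\theta)\le v_P(\theta)$ be the value of (Primal) over finite mixtures of the displacements named in (iii). Optimizing the weights is a linear program with two constraints, so two components suffice. The function $\tilde v$ is nonnegative, nondecreasing and concave. We may assume that $\tilde v(\theta)<\infty$. Then $\tilde v$ is finite everywhere and has a supergradient $\lambda\ge0$ at $\theta$. Every hold-and-release displacement satisfies
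$$\mathsf Q(A^\pi-C)\le\tilde v(D_1(\pi))\le\tilde v(\theta)+\lambda(D_1(\pi)-\theta).$$
With $x=(a-\eta)/(\lambda+2)$, Lemma 3 gives
$$\tilde v(\theta)\ge\lambda\theta+W(x)-K-(\lambda+2)\delta=W(x)+\frac{(a-\eta)(\theta-\delta)}{x}-2\theta-K.$$
This proves the lower bound in (i), in the restricted form required by (iii).

For (ii), take $\eta=\zeta a/4$ and choose $K$ with $\delta\le\zeta\theta_0/4$. The two radii in (i) then lie between $(1-3\zeta/4)\theta$ and $(1+3\zeta/4)\theta$. If $\varepsilon\le0$, then $v_L$ is infinite, and so is $v_P(\theta)$ by (i). Otherwise only $x\le\varepsilon$ matters in $v_L$, so
$$v_L(\theta'')\ge v_L(\theta')+a(\theta''-\theta')/\varepsilon\qquad\text{for }\theta''\ge\theta'.$$
The additive errors in (i) are absorbed once $a\zeta/(4\varepsilon_0)\ge2+K/\theta_0$. The last assertion of (ii) holds because $v_L-W(0)$ is concave and positive. ∎

**Remark 1 (Optimization over capacity).** Since $\varepsilon_0$ does not depend on $C$, the theorem applies to (DRSO) over any family of capacity processes with $c\le a+\varepsilon_0$. The optimal value lies between those of the two nominal stochastic programs
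$$\inf_{C,\;x>0}\big\{f(C)+\mathsf Q(A+x\ell-C)+(1\pm\zeta)a\theta/x\big\}.$$
These programs are convex whenever $f$ and the family are convex.

**Remark 2 (Networks).** Inequality (3) does not involve the server. Proposition 1 therefore holds for every backlog functional $F$ with the following property: if $m\ge0$ and $A'(s,0]\le A''(s,0]+m$ for all $s\le0$, then $F(A')\le F(A'')+m$. One replaces $W(x)$ by $\mathbb EF(A+x\ell)$. An example is the total backlog of $k$ stations in series,
$$F(A)=\sup_{s_0\le\dots\le s_k=0}\Big\{A(s_0,0]-\sum_{j=1}^kC_j(s_{j-1},s_j]\Big\}.$$
This dominates each $Q_{A-C_j}(0)$, so Theorem 1 also gives a lower bound through any one station.

### 3.2. Constant Capacity

Let $C=c\ell$, and put $w(b):=\mathsf Q(A-b\ell)$, so that $W(x)=w(c-x)$. Here there is an upper bound that needs no regularity and covers all orders $p\ge1$.

**Proposition 2.** *Let $A$ be stationary, $0<b<c$ and $p\ge1$. If $D_p(\pi)\le\theta^p$, then*
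$$\mathsf Q(A^\pi-c\ell)\le w(b)+(2b)^{1-1/p}\Big(\frac{c}{c-b}\Big)^{1/p}\theta.$$

**Remark 3 (Finite horizon).** Let $\xi,\xi'$ be finite counting measures of equal mass, at transport distance $d(\xi,\xi')$. Repeating them with a long period and applying Proposition 2 gives
$$\int Q_{\xi'-c\ell}(t)\,dt\le\int Q_{\xi-b\ell}(t)\,dt+\frac{c}{c-b}\,d(\xi,\xi').$$
The bound for $p=1$ thus holds in the setting of [12] for every nominal distribution, including empirical ones.

**Corollary 1 (Robust Kingman formula).** *Let $A$ be regular, and suppose that $(b-a)w(b)\to\sigma^2/2$ as $b\downarrow a$. Then for every $\theta>0$,*
$$\lim_{c\downarrow a}\,(c-a)\,v_P(\theta)=\tfrac12\big(\sigma+\sqrt{2a\theta}\big)^2.$$
*If $A$ is compound Poisson with variance $\sigma^2$ per unit time, then for every $c>a$,*
$$v_P(\theta)\le\frac{(\sigma+\sqrt{2c\theta})^2}{2(c-a)}.$$

*Proof.* For $\alpha,\beta\ge0$,
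$$\inf_{0<x<\varepsilon}\Big\{\frac{\alpha}{\varepsilon-x}+\frac\beta x\Big\}=\frac{(\sqrt\alpha+\sqrt\beta)^2}{\varepsilon}.$$
Since $W$ is nondecreasing, allowing $x=\varepsilon$ does not lower the infimum in $v_L$. Hence $\varepsilon v_L(\theta)\to(\sigma+\sqrt{2a\theta})^2/2$, and Theorem 1(ii) gives the limit. The second claim follows from Proposition 2 and the Pollaczek–Khinchine formula $w(b)=\sigma^2/(2(b-a))$. ∎

**Example 2.** For Poisson arrivals of unit jobs, $\sigma^2=a$. In heavy traffic the worst case is $(1+\sqrt{2\theta})^2$ times the nominal workload. Moving jobs by 2% of an interarrival time on average adds 44%. Moving them by half an interarrival time quadruples the workload.

**Example 3 (Long-range dependence).** Suppose that $A$ is regular and $w(b)\sim g\,(b-a)^{-\beta}$ with $g>0$ and $\beta>1$. Convexity gives $-w'(b)\sim\beta g\,(b-a)^{-\beta-1}$ for the one-sided derivatives. The best $x$ is $o(\varepsilon)$, and Theorem 1(ii) yields
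$$v_P(\theta)-w(c)\sim2\sqrt{\beta ga\theta}\;\varepsilon^{-(\beta+1)/2}.$$

## 4. Applications

### 4.1. Capacity Planning from a Few Sample Paths

Let $\Lambda$ be a stationary, ergodic and regular random measure of rate $a$. It represents an unknown time-varying intensity, and no smoothness is assumed. Given $\Lambda$, let $\xi^0,\xi^1,\dots,\xi^N$ be independent Poisson processes with intensity $\Lambda$. The planner observes the paths $\xi^1,\dots,\xi^N$ and commits to capacity for the new path $\xi^0$.

A *schedule* is a random measure $C$ of finite rate $c$ that is jointly stationary with the data and conditionally independent of $(\Lambda,\xi^0)$ given the data. If capacity has price $\gamma$, the cost in excess of the unavoidable amount $\gamma a$ is
$$J(C):=\gamma(c-a)+\mathsf Q(\xi^0-C).$$
Let $J^\circ$ be the infimum of $J$ when $\Lambda$ is also observed. We study the limit $\gamma\to\infty$, in which heavy traffic is economical.

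As nominal input take the average path $\hat A:=\frac1N\sum_{i=1}^N\xi^i$. The DRSO objective is
$$\hat J_\theta(C):=\gamma(c-a)+v_P(\theta),$$
where $v_P$ is computed for the pair $(\hat A,C)$. For $N=1$ this is the long-run counterpart of the data-driven formulation in [12]. For $\theta=0$ the minimizer is $C=\hat A$, whose true cost is infinite by (8) below.

**Theorem 2 (Critical radius and optimality).** *Let $\theta_N:=(N+1)/(2N)$.*

*(i) [Out-of-sample guarantee] If $\theta>\theta_N$, there is $\varepsilon_0>0$ such that every schedule with $c-a\le\varepsilon_0$ satisfies*
$$\mathsf Q(\xi^0-C)\le v_P(\theta).$$
*If $\theta<\theta_N$, this inequality fails for $C=\hat A+\varepsilon\ell$ for all small $\varepsilon>0$.*

*(ii) [Performance] For every such $\Lambda$, we have $J^\circ\sim\sqrt{2a\gamma}$ as $\gamma\to\infty$. If $C_\gamma$ minimizes $\hat J_{\theta_N}$ up to a factor $1+o(1)$, then*
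$$\limsup_{\gamma\to\infty}\frac{J(C_\gamma)}{J^\circ}\le\sqrt{1+1/N}.$$
*One such schedule is $\hat A+\sqrt{a\theta_N/\gamma}\;\ell$.*

*(iii) [Optimality] For every $\zeta>0$ there is such a $\Lambda$ for which*
$$\liminf_{\gamma\to\infty}\ \inf_C\frac{J(C)}{J^\circ}\ge\sqrt{1+1/N}-\zeta.$$
*The infimum is over all schedules, including those designed with knowledge of the law of $\Lambda$.*

The cumulative counts of $\xi^0$ and $\hat A$ differ by order $\sqrt t$ at time $t$. A ball that covered the new path would therefore need a radius that grows with the horizon. The theorem shows that one interarrival time per job is the right radius for a single path.

Part (i) relies on the lower bound of Theorem 1 for arbitrary $C$. However a schedule is fitted to the data, a hold-and-release displacement exposes the overfitting. By convexity of $\mathsf Q$, the guarantee in (i) also holds when the nominal input is one of the $N$ paths chosen at random.

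### 4.2. Capacity Assignment among Several Queues

Consider finitely many queues with compound Poisson inputs. Queue $i$ has input rate $a_i$, variance $\sigma_i^2$ per unit time and holding cost $h_i>0$. It receives speed $a_i+\varepsilon_i$, where $\sum_i\varepsilon_i=\varepsilon$. The displacements of all inputs share one budget $\theta>0$. Put
$$H:=\sum_ih_ia_i,\qquad \Sigma:=\sum_i\sqrt{h_i}\,\sigma_i+\sqrt{2\theta H}.$$

**Proposition 3.** *As $\varepsilon\downarrow0$, the smallest worst-case holding cost is asymptotic to $\Sigma^2/(2\varepsilon)$. An asymptotically optimal assignment is*
$$\varepsilon_i=\frac{\varepsilon}{\Sigma}\Big(\sqrt{h_i}\,\sigma_i+h_ia_i\sqrt{2\theta/H}\Big).$$

The first term is Kleinrock's square-root rule [16]. Ambiguity adds a term proportional to the weighted load, so small streams lose their preferential share of spare capacity as $\theta$ grows.

## 5. Discussions

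In this section $A$ is compound Poisson with variance $\sigma^2<\infty$ per unit time, $C=c\ell$ with $c>a$, and $\theta>0$.

### 5.1. Choice of the Wasserstein Order

**Proposition 4.** *Let $v^{(p)}:=\sup\{\mathsf Q(A^\pi-c\ell):D_p(\pi)\le\theta^p\}$. If $0<p<1$, then $v^{(p)}=\infty$. If $p>1$, then $(c-a)v^{(p)}\to\sigma^2/2$ as $c\downarrow a$.*

Thus the order-one metric on arrival times chosen in [12] is the only member of this family whose effect in heavy traffic is both finite and visible.

### 5.2. The Value of Anticipation

Hold-and-release uses the length of a busy period before that period starts. Call a displacement *nonanticipating* if $Z_-=0$ and, for every $t$, the increments of $A$ after $t$ are independent of the history of $(A,Z_+)$ up to $t$. The next result is a form of the work decomposition identity of Boxma and Groenendijk [7].

**Proposition 5.** *The supremum of $\mathsf Q(A^\pi-c\ell)$ over nonanticipating displacements with $D_1(\pi)\le\theta$ equals*
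$$\frac{\sigma^2+2a\theta}{2(c-a)}.$$

Nonanticipating delays add $2a\theta$ to the variance. The full Wasserstein ball adds $\sqrt{2a\theta}$ to the standard deviation. In Example 2, nonanticipating delays would add only 4% instead of 44%.

## 6. Conclusions

For the mean workload in heavy traffic, hedging against a Wasserstein ball of arrival processes is equivalent to planning for lost capacity. The equivalence gives explicit nearly worst-case processes, a robust Kingman formula, and a radius at which data-driven DRSO is optimal including the constant.

Exactness is proved for one bottleneck, linear holding cost and capacity that does not react to displacements. For general networks the bounds of Remark 2 need not match. For $N>1$, optimality is proved for the ball around the average path, and the critical radius around the empirical distribution remains open.

## Appendix A. Proofs for Sections 2 and 3

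**Proof of Lemma 1.** By the martingale property, the Lindley sequence of $X-x\ell$ satisfies
$$\mathbb Eq_{j+1}^2\le\mathbb Eq_j^2-2xh\,\mathbb Eq_j+\sigma^2h+x^2h^2.$$
Summing over $j$ gives $\lim_j\mathbb Eq_j\le(\sigma^2+x^2h)/(2x)$. Now apply (1). ∎

**Proof of Lemma 2.** By truncation and monotone convergence we may assume that $Y$ is bounded. For $s\le t$ we have
$$-x(t-s)\le M(t)-M(s)\le b(t-s),$$
so $M$ is Lipschitz. Suppose that $M(t)>Y(t)$. For small $u>0$ and all $r\in[t,t+u]$ we then have $Y(r)\le Y(t)+bu<M(t)-xu$. Hence the right derivative of $M$ at $t$ is $-x$. By stationarity,
$$0=\mathbb E\int_0^1\mathbf 1\{M(t)>y\}M'(t)\,dt\le-x\,\mathbb P\{M(0)>y,\ M(0)>Y(0)\}+b\,\mathbb P\{Y(0)>y\}.$$
The remaining event $\{M(0)=Y(0)>y\}$ has probability at most $\mathbb P\{Y(0)>y\}$. ∎

**Proof of Proposition 2.** Assume that $w(b)<\infty$, which forces $a\le b$. Put $x:=c-b$, $V:=Q_{A-b\ell}$ and $Y:=(Z_+-V)^+$. Since $V(t)\ge V(s)+A(s,t]-b(t-s)$, (2) shows that Lemma 2 applies to $Y$. The same inequality gives, for $s\le0$,
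$$(A^\pi-c\ell)(s,0]\le V(0)-V(s)+Z_+(s)-x|s|+Z_-(0)\le V(0)+M(0)+Z_-(0).$$

Let $\theta_\pm^p:=\int(v^\pm)^p\,d\varrho$. For $u\ge0$,
$$\pi\big((-\infty,-u]\times(0,\infty)\big)\ge\big(Z_+(0)-A(-u,0]\big)^+\ge(Y(0)-bu)^+.$$
The left side has mean $\int(v-u)^+d\varrho$. If $p>1$, integrate the expectations against $p(p-1)u^{p-2}du$. If $p=1$, take $u=0$. In both cases $\mathbb EY(0)^p\le b^{p-1}\theta_+^p$. Lemma 2 and Hölder's inequality now give
$$\mathbb EM(0)\le(c/x)^{1/p}b^{1-1/p}\theta_+,\qquad \mathbb EZ_-(0)\le a^{1-1/p}\theta_-.$$
Finally, $\theta_++\theta_-\le2^{1-1/p}\theta$. ∎

## Appendix B. Proofs for Section 4

We use the following consequence of Donsker's theorem and Fatou's lemma. If a centered random walk has step variance $s^2$, then its supremum after subtracting a drift $u$ has mean at least $(1-o(1))s^2/(2u)$ as $u\downarrow0$.

The next lemma says that no schedule can offset noise that it cannot predict.

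**Lemma 4.** *Let $\mathcal G$ be the $\sigma$-field generated by the planner's observations. Let $\tau$ be a $\mathcal G$-measurable random measure of rate $\bar\tau$, jointly stationary with those observations, such that $\mathbb E|\tau(0,d]-\bar\tau d|=o(d)$ as $d\to\infty$. Let $S$ be a nondecreasing Lévy process with variance $v$ per unit time.*

*Suppose that, for each $d>0$, the counts of $\xi^0$ in the intervals $B_k=(kd,(k+1)d]$ are conditionally independent given $\mathcal G$, with the laws of $S$ at the times $\tau(B_k)$. Then*
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon\inf_{C}\mathsf Q(\xi^0-C)\ge\frac{v\bar\tau}{2},$$
*where $C$ ranges over schedules of rate $a+\varepsilon$ based on these observations.*

*Proof.* Adjoining $C$ to $\mathcal G$ does not change the conditional law of $\xi^0$. We may therefore represent
$$\xi^0(B_k)=\mathbb E[\xi^0(B_k)\mid\mathcal G]+\tilde S_k(\tau(B_k)),$$
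where the $\tilde S_k$ are independent centered copies of $S$, independent of $\mathcal G$. Put
$$U_k:=\tilde S_k(\bar\tau d),\qquad V_k:=U_k-\tilde S_k(\tau(B_k)),\qquad g_k:=C(B_k)-\mathbb E[\xi^0(B_k)\mid\mathcal G].$$
Then $\mathbb Eg_k=\varepsilon d$, the sequence $U$ is independent of $g$, and $U_k-g_k=(\xi^0-C)(B_k)+V_k$.

For a random sequence $y$, write $\mathsf q(y):=\mathbb E\sup_{n\ge0}\sum_{k=-n}^{-1}y_k$. For $\zeta>0$, Jensen's inequality conditional on $U$, followed by subadditivity, gives
$$\mathsf q\big(U-(1+\zeta)\varepsilon d\big)\le\mathsf q(U-g-\zeta\varepsilon d)\le\mathsf Q(\xi^0-C)+\mathsf q(V-\zeta\varepsilon d).$$
The left side is at least $(1-o(1))\,v\bar\tau/(2(1+\zeta)\varepsilon)$. The $V_k$ are stationary martingale differences, so the computation in Lemma 1 gives
$$\mathsf q(V-\zeta\varepsilon d)\le\frac{v\,\mathbb E|\tau(B_0)-\bar\tau d|+(\zeta\varepsilon d)^2}{2\zeta\varepsilon d}.$$
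Neither bound depends on $C$. Multiply by $\varepsilon$, and let $\varepsilon\downarrow0$, then $d\to\infty$, then $\zeta\downarrow0$. ∎

A schedule with $c\le a$ has infinite cost, because Lemma 4 applies after adding any amount of uniform capacity that makes $c-a$ small and positive. A schedule with $c-a$ bounded away from zero costs order $\gamma$. Minimizing $\gamma\varepsilon+v\bar\tau/(2\varepsilon)$ over the remaining range shows that, in the setting of Lemma 4,
$$\inf_CJ(C)\ge(1-o(1))\sqrt{2v\bar\tau\gamma}\qquad\text{as }\gamma\to\infty.\tag{7}$$

**Proof of Theorem 2.** Given $\Lambda$, the measure $\hat A-\Lambda$ has centered independent increments. Apply Lemma 1 to $\pm(\hat A-\Lambda)$ in reversed time. Together with the regularity of $\Lambda$, this shows that $\hat A$ is regular. Theorem 1 therefore applies to $(\hat A,C)$, uniformly over schedules.

(i) The measure $\xi^0-\hat A$ defines a martingale with variance $a(1+1/N)=2a\theta_N$ per unit time. For every $x>0$, subadditivity and Lemma 1 give
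$$\mathsf Q(\xi^0-C)\le\mathsf Q(\hat A-C+x\ell)+\mathsf Q(\xi^0-\hat A-x\ell)\le W(x)+\frac{a\theta_N}{x}.$$
Thus $\mathsf Q(\xi^0-C)\le v_L(\theta_N)$. For $\theta>\theta_N$, Theorem 1(ii) gives the guarantee.

For the converse, $r\mapsto(\xi^0-\hat A)(-r,0]$ has the law of a centered Lévy process with variance $1+1/N$, run on the independent clock $\Lambda(-r,0]$. By ergodicity this clock is asymptotic to $ar$. Donsker's theorem and Fatou's lemma yield
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon\,\mathsf Q(\xi^0-\hat A-\varepsilon\ell)\ge a\theta_N.\tag{8}$$
For $C=\hat A+\varepsilon\ell$ we have $W=0$ on $[0,\varepsilon]$, so $v_L(\theta)=a\theta/\varepsilon$. Hence $\varepsilon v_P(\theta)\to a\theta$, and the guarantee fails when $\theta<\theta_N$.

(ii) By Lemma 1, the choice $C=\Lambda+\sqrt{a/(2\gamma)}\,\ell$ gives $J^\circ\le\sqrt{2a\gamma}$. The matching lower bound is (7), with $\tau=\Lambda$ and $S$ a unit Poisson process.

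The schedule named in the theorem has $\hat J_{\theta_N}\sim2\sqrt{a\theta_N\gamma}$. Any schedule with $\hat J_{\theta_N}=O(\sqrt\gamma)$ has $0<\varepsilon=O(\gamma^{-1/2})$. For such schedules, Theorem 1(ii) gives
$$\hat J_{\theta_N}(C)\ge(1-o(1))\big(\gamma\varepsilon+v_L(\theta_N)\big).$$
The expression in parentheses is at least $\gamma\varepsilon+a\theta_N/\varepsilon\ge2\sqrt{a\theta_N\gamma}$, so the named schedule is asymptotically optimal for $\hat J_{\theta_N}$. By the proof of (i), the same expression is at least $J(C)$. Since $2\sqrt{a\theta_N\gamma}=\sqrt{1+1/N}\,\sqrt{2a\gamma}$, the claim follows.

(iii) Let $\Lambda$ be the gamma process for which $\Lambda(B)$ has shape $a\beta\,\ell(B)$ and rate parameter $\beta>0$. It is stationary, ergodic and regular, and its mean rate is $a$.

We use gamma–Poisson conjugacy [17]. Put $\tau:=a\beta\ell+\sum_{i=1}^N\xi^i$. Given the data, the variables $\Lambda(B_k)$ are independent and gamma distributed, with shapes $\tau(B_k)$ and rate parameter $\beta+N$. Lemma 4 therefore applies with $S$ a negative binomial process and
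$$\bar\tau=a(\beta+N),\qquad v=\frac1{\beta+N}+\frac1{(\beta+N)^2}.$$
Here $\mathbb E|\tau(0,d]-\bar\tau d|=O(\sqrt d)$. By (7),
$$\liminf_{\gamma\to\infty}\ \inf_C\frac{J(C)}{J^\circ}\ge\sqrt{1+\frac1{N+\beta}}.$$
Take $\beta$ small. ∎

**Proof of Proposition 3.** For the lower bound, give queue $i$ the budget $\theta_i=\theta h_ia_i/H$. An assignment with finite cost has $0<\varepsilon_i\le\varepsilon$ for all $i$. By Corollary 1 and the Cauchy–Schwarz inequality, its worst-case cost is at least
$$(1-o(1))\sum_i\frac{h_i(\sigma_i+\sqrt{2a_i\theta_i})^2}{2\varepsilon_i}\ge(1-o(1))\frac{\Sigma^2}{2\varepsilon}.$$

For the stated assignment, apply Proposition 2 to queue $i$ with lost capacity $x_i=(\varepsilon/\Sigma)\,h_ia_i\sqrt{2\theta/H}$. For any split $(\theta_i)$ of the budget, the cost is at most
$$\sum_ih_i\Big[\frac{\sigma_i^2}{2(\varepsilon_i-x_i)}+\frac{(a_i+\varepsilon_i)\theta_i}{x_i}\Big]\le\frac{\Sigma}{2\varepsilon}\Big[\sum_i\sqrt{h_i}\,\sigma_i+(1+o(1))\sqrt{2\theta H}\Big].\qquad∎$$

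## Appendix C. Proofs for Section 5

**Proof of Proposition 4.** For $p>1$, apply Proposition 2 with $c-b=\varepsilon^{(1+p)/2}$, and use $v^{(p)}\ge w(c)$.

For $0<p\le1$, move the work arriving in $(kT-u,kT]$ to $kT$, with a uniformly random origin. Choose $T=au^{p+1}/((p+1)\theta^p)$. Then $D_p(\pi)=\theta^p$, and $u/T\to0$ as $u\to\infty$.

At time $t\in[0,T-u]$ after a release, the mean workload is at least $au-\varepsilon t$. It is also at least the mean workload at time $t$ of the nominal queue started empty, which increases to $w(c)$. Use the first bound for $t\le au/\varepsilon$ and the second afterwards. This gives
$$\mathsf Q(A^\pi-c\ell)\ge\frac{(au)^2}{2\varepsilon T}+w(c)-o(1)\qquad\text{as }u\to\infty.\tag{9}$$
The right side diverges if $p<1$. ∎

**Proof of Proposition 5.** The displacement in (9) is nonanticipating. For $p=1$, the right side of (9) tends to $(\sigma^2/2+a\theta)/\varepsilon$, which is the lower bound.

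For the upper bound, put $Q:=Q_{A^\pi-c\ell}$ and $R:=Q+Z_+$. The process $R$ is stationary, and it is integrable by Proposition 2. It jumps with $A$ and otherwise decreases at the service rate, which equals $c$ when $Q>0$.

Let $F(0)=0$ and $F'(r)=\min\{r,k\}$ for a constant $k>0$. Then $F(r+z)-F(r)\le zF'(r)+z^2/2$. Stationarity and the compensation formula give
$$0\le a\,\mathbb EF'(R)+\frac{\sigma^2}2-c\,\mathbb E[F'(R);Q>0]\le-\varepsilon\,\mathbb EF'(R)+\frac{\sigma^2}2+c\,\mathbb EZ_+,$$
because $R=Z_+$ when $Q=0$. Letting $k\to\infty$ yields $\varepsilon\,\mathbb EQ\le\sigma^2/2+a\,\mathbb EZ_+\le\sigma^2/2+a\theta$. ∎

## References

[1] V. F. Araman, H. Chen, P. W. Glynn, L. Xia. On a single server queue fed by scheduled traffic with Pareto perturbations. *Queueing Systems* 100, 2022.

[2] R. Atar, A. Budhiraja, P. Dupuis, R. Wu. Robust bounds and optimization at the large deviations scale for queueing models via Rényi divergence. *Ann. Appl. Probab.* 31, 2021.

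[3] S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, D. Wang. Robust budget pacing with a single sample. *ICML*, 2023.

[4] C. Bandi, D. Bertsimas, N. Youssef. Robust queueing theory. *Oper. Res.* 63, 2015.

[5] J. Blanchet, Y. Kang, K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56, 2019.

[6] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.

[7] O. J. Boxma, W. P. Groenendijk. Pseudo-conservation laws in cyclic-service systems. *J. Appl. Probab.* 24, 1987.

[8] C.-S. Chang. *Performance Guarantees in Communication Networks.* Springer, 2000.

[9] M. Erbar, M. Huesmann, J. Jalowy, B. Müller. Optimal transport of stationary point processes: metric, gradient flow and convexity of the specific entropy. arXiv:2304.11145.

[10] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.* 71, 2023.

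[11] R. Gao, X. Chen, A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Oper. Res.* 72, 2024.

[12] R. Gao, A. J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48, 2023. arXiv:1604.02199.

[13] D. Huang, T. Jiang, H. Wang. Wasserstein convergence rates for empirical measures of point processes. arXiv:2604.23928.

[14] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM* 47, 2000.

[15] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.

[16] L. Kleinrock. *Communication Nets: Stochastic Message Flow and Delay.* McGraw-Hill, 1964.

[17] A. Y. Lo. Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* 59, 1982.

[18] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171, 2018.

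[19] W. van Eekelen, D. den Hertog, J. S. H. van Leeuwaarden. MAD dispersion measure makes extremal queue analysis simple. arXiv:1907.13019.

[20] Y. Wang, M. N. Prasad, G. A. Hanasusanto, J. J. Hasenbein. Distributionally robust observable strategic queues. arXiv:2204.03221.

[21] W. Whitt, W. You. Using robust queueing to expose the impact of dependence in single-server queues. *Oper. Res.* 66, 2018.

[22] Worst-case mean wait in GI/GI/1 queues given two moments. arXiv:2612.14595.
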